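# Learning the Frame: Optimal Rates for Diagonal Regularization of Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal frame decompositions extend learned spectral regularization to systems that may fit the data better than the singular vectors. We ask how much can be gained by learning the frame itself. We show that the closed-form diagonal filter in a suitable frame comes arbitrarily close to the rate of any convergent linear regularization. This holds for every compact forward operator and every training distribution for which the spectral filter has some algebraic rate. At noise level $\delta$ the loss is a factor of order $\delta^{-\eta}$, with $\eta>0$ arbitrary. The frame does not depend on $\delta$, and the ratio of its frame bounds is at most of order $\eta^{-2}\log^2(1/\eta)$. We prove that the exponent $2$ is optimal and that $\eta=0$ is impossible. The same frame has these properties for adversarial training, and for Gaussian data it also competes with stable nonlinear networks. Tight frames, in contrast, can lose a fixed power of $\delta$.

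## 1 Introduction

Few learned reconstruction methods for inverse problems can be analyzed in infinite dimensions. The best understood are spectral architectures, which learn one filter coefficient for each singular value of the forward operator (cf. [1, 2, 3]). Burger, Kabri, Kutyniok, Lee and Weigand [4] derive convergence rates for such filters and prove convergence of their adversarial training. Since singular vectors carry no information about the data, they also replace them by a diagonal frame decomposition (cf. [5, 6, 7]) and give a closed-form filter in that setting.

In these works the frame is given, and rates follow from assumptions on how well it fits the data. This includes the order optimality in [6], which refers to source sets defined by the same frame. Recently, Ebner, Lorenz and Staudigl [8] proposed to compute tight decompositions of matrices from data with a sparsity objective, and analyzed an algorithm for this task. The question of which reconstruction error the *best* frame achieves seems not to have been asked. The constraints are severe, since the frame has to diagonalize the operator and has to serve all noise levels. The optimal linear estimator (cf. [9]) is diagonal in a generalized singular system, but that system need not be a frame.

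In this paper we show that the frame architecture is nevertheless as fast as any convergent linear method, up to an arbitrarily small loss in the exponent. We characterize the optimal exponent by a data-driven modulus of continuity. We also determine how fast the frame bounds have to deteriorate as this exponent is approached. Two examples show that one can neither restrict the frames to be tight nor extend the comparison to all linear maps.

The construction predicts unstable singular coefficients from stable ones. This idea underlies the continued singular value decomposition of [10] and, for wavelets, the lifting scheme [11]. Choosing bases within bands of comparable noise amplification goes back at least to [12], and we split the data by the sign of a quadratic form as in Helstrom's test [13]. The main new step is to combine infinitely many predictions into one frame. The lower bound uses the conditional bases of Babenko [14], paired as by Garrigós and Wojtaszczyk [15].

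We recall the frame architecture in the next section, before turning to rates in Section 3, to other learning paradigms in Section 4 and to the examples in Section 5.

## 2 Learning-based frame regularizations

We consider the inverse problem $y^\delta=Ax+\varepsilon$. Here $A:X\to Y$ is a compact linear operator of infinite rank between real Hilbert spaces, with singular system $(u_n,v_n,\sigma_n)_{n\in\mathbb N}$. As in [4], errors are measured against $A^\dagger Ax$. Passing to $\mathcal N(A)^\perp$ and $\overline{\mathcal R(A)}$, we thus take $A$ injective with dense range.

The unknown follows a distribution $P_x$. We normalize $\|A\|\le1$ and $\mathbb E\|x\|^2=1$, and put
$$C=\mathbb E[x\otimes x],\qquad G=C^{1/2}.$$
Then $\mathbb E\|Bx\|^2=\|BG\|_2^2$ for bounded $B$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Throughout, $\delta\in(0,1]$, and $\lesssim$ hides constants independent of $\delta$.

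### 2.1 Linear regularizations

For white noise of level $\delta$ independent of $x$, a bounded linear map $R:Y\to X$ has the mean-squared error
$$\mathcal E(R,\delta)=\|(I-RA)G\|_2^2+\delta^2\|R\|_2^2 .$$
We also use the objective of adversarial training and an auxiliary quantity,
$$\mathcal E^{\rm adv}(R,\delta)=\mathbb E\sup_{\|\varepsilon\|\le\delta}\|R(Ax+\varepsilon)-x\|^2,\qquad \mathcal E_0(R,\delta)=\|(I-RA)G\|_2^2+\delta^2\|R\|^2 .$$
They satisfy
$$\mathcal E_0\le\mathcal E,\qquad \mathcal E_0\le \mathcal E^{\rm adv}\le2\mathcal E_0, \tag{1}$$
where the lower bound on $\mathcal E^{\rm adv}$ follows by averaging over $\pm\varepsilon$.

**Definition 1 (Convergence).** A family $(R_\delta)$ of bounded linear maps is a *convergent linear regularization* if $\mathbb E_\varepsilon\|R_\delta(Ax+\varepsilon)-x\|^2\to0$ as $\delta\to0$ for every $x\in X$.

This is the requirement that a learned method also works outside its training distribution. It implies $R_\delta A\to I$ pointwise. By the uniform boundedness principle there is then $K\ge1$ such that
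$$\|R_\delta A\|\le K\quad\text{for all small }\delta. \tag{2}$$
The same is true for classical worst-case convergence with an a-priori parameter choice (cf. [16]). We shall therefore compare with all linear maps that satisfy (2).

### 2.2 Diagonal frame decompositions

A sequence $\varphi=(\varphi_n)$ is a frame of $X$ with bounds $0<a\le b$ if $a\|x\|^2\le\sum_n\langle x,\varphi_n\rangle^2\le b\|x\|^2$ for all $x$. It is tight if $a=b$. We write $S=\sum_n\varphi_n\otimes\varphi_n$ for the frame operator and $\bar\varphi_n=S^{-1}\varphi_n$ for the canonical dual frame. Vanishing elements are discarded.

**Definition 2 (Diagonal frame decomposition, [6]).** A *diagonal frame decomposition* of $A$ consists of frames $\varphi$ of $X$ and $\psi$ of $Y$, and numbers $\kappa_n>0$, such that $A^*\psi_n=\kappa_n\varphi_n$.

The associated architecture is
$$R[g]y=\sum_n g_n\langle y,\psi_n\rangle\bar\varphi_n ,$$
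where we admit every real filter $g$ for which the series converges on $Y$. The closed-form filter of [4, Section 5] is
$$g_n=\frac{\kappa_n\Pi_n}{\kappa_n^2\Pi_n+\Delta_n},\qquad \Pi_n=\mathbb E\langle x,\varphi_n\rangle^2,\qquad\Delta_n=\delta^2\|\psi_n\|^2 .$$
We denote the resulting operator by $R^F_\delta$. Synthesis with $\bar\varphi$ has norm at most $a^{-1/2}$, which gives the estimate from [4],
$$a\,\mathcal E(R^F_\delta,\delta)\le\sum_n\frac{\Pi_n\Delta_n}{\kappa_n^2\Pi_n+\Delta_n}\le\sum_n\min\{\Pi_n,\Delta_n/\kappa_n^2\}. \tag{3}$$

**Lemma 1.** *For every filter $g$ the operator $SR[g]A$ is self-adjoint. Moreover $\|R^F_\delta A\|\le\sqrt{b/a}$, and $(R^F_\delta)$ is convergent if $C$ is injective.*

*Proof.* The expression $\langle SR[g]Ax,x'\rangle=\sum_n\kappa_ng_n\langle x,\varphi_n\rangle\langle x',\varphi_n\rangle$ is symmetric. For $R_\delta^F$ we have $0\le\kappa_ng_n\le1$, which gives the norm bound. If $C$ is injective, then $\Pi_n>0$ and $\kappa_ng_n\to1$, so $R^F_\delta A\to I$ pointwise. Finally $\sum_n\Pi_n\le b$, so (3) and dominated convergence give $\delta\|R^F_\delta\|_2\to0$. ∎

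## 3 Convergence rates with learned frames

### 3.1 A data-driven modulus of continuity

In classical theory, optimal rates are identified through the modulus of continuity on a source set (cf. [16, Chapter 3]). We need a counterpart for distributions that takes (2) into account.

For integers $j\ge0$ let $Q_{\ge j}$ be the orthogonal projection onto the closed span of the $u_n$ with $\sigma_n\le2^{-j}$. Put $Q_{<j}=I-Q_{\ge j}$ and $Q_{[i,j)}=Q_{\ge i}-Q_{\ge j}$. For a Hilbert–Schmidt operator $H$ with singular values $s_i(H)$ and $t>0$ let
$$\theta(H,t)=\sum_i\min\{s_i(H)^2,t\}.$$

**Definition 3 (Data-driven modulus).** Let $K\ge1$. An orthogonal projection $P$ on $X$ is *$(K,j)$-hidden* if $2K\|Q_{<j}z\|\le\|z\|$ for all $z\in\mathcal R(GP)$. We set
$$\Omega_K(\delta)=\sup\big\{\theta(GP,4^j\delta^2)\ \big|\ j\ge0,\ P\text{ is }(K,j)\text{-hidden}\big\}.$$

A hidden projection describes a part $GPG\le C$ of the data that leaves only a faint trace in the coefficients with $\sigma_n>2^{-j}$. The identity is $(K,0)$-hidden, so
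$$\Omega_K(\delta)\ge\theta(G,\delta^2)\ge\delta^2. \tag{4}$$

**Lemma 2.** *If $\|RA\|\le K$, then $\Omega_K(\delta)\le8\,\mathcal E(R,\delta)$. If in addition $P$ is $(K,j)$-hidden and $2^j\ge4\|R\|$, then $\|GP\|_2^2\le16\,\mathcal E_0(R,\delta)$.*

*Proof.* Let $T=RA$ and let $P$ be $(K,j)$-hidden. Write $GPG=\sum_i\lambda_iz_i\otimes z_i$ with $\lambda_i>0$ and orthonormal $z_i\in\mathcal R(GP)$. Put $p_i=\|(I-T)z_i\|$ and $q_i=\|TQ_{\ge j}z_i\|$. From $\|TQ_{<j}z_i\|\le1/2$ we obtain $p_i+q_i\ge1/2$, and hence
$$\tfrac18\min\{\lambda_i,4^j\delta^2\}\le\lambda_ip_i^2+4^j\delta^2q_i^2 .$$
We sum over $i$ and use $\sum_i\lambda_ip_i^2\le\|(I-T)G\|_2^2$ and $\sum_iq_i^2\le\|RAQ_{\ge j}\|_2^2\le4^{-j}\|R\|_2^2$. This proves the first claim. In the second case $q_i\le1/4$, so $p_i\ge1/4$ and $\sum_i\lambda_i\le16\sum_i\lambda_ip_i^2$. ∎

### 3.2 Optimality of the frame architecture

**Assumption 1.** There are $\rho\ge1$ and $s\in(0,1]$ such that, for all $\delta$,
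$$\sum_n\min\{\mathbb E\langle x,u_n\rangle^2,\ \delta^2/\sigma_n^2\}\le\rho^2\delta^{2s}.$$

Up to a factor two, the left-hand side is the error of the learned spectral filter. So we only ask that this filter has some algebraic rate, however slow. Sufficient conditions are given in [4, Section 4]. We need no commutativity or link condition between $C$ and $A^*A$.

**Theorem 3.** *Let Assumption 1 hold, and let $K\ge1$ and $\eta\in(0,1/2]$. There is a diagonal frame decomposition of $A$ such that, for all $\delta\in(0,1]$,*
$$\mathcal E(R^F_\delta,\delta)\le c_\eta\,\delta^{-\eta}\,\Omega_K(\delta)\le8c_\eta\,\delta^{-\eta}\inf_{\|RA\|\le K}\mathcal E(R,\delta).$$
*Both $\varphi$ and $\psi$ are Riesz bases, and for both the ratio of the frame bounds is at most $c\,\eta^{-2}\log^2(1/\eta)$. The constant $c$ depends only on $K,\rho,s$, and $c_\eta$ depends only on $K,\rho,s,\eta$.*

*Proof.* See Appendix A. ∎

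The frame is computed from $A$ and $C$ in three steps. At geometrically spaced levels $j$ we predict $Q_{\ge j}x$ from $Q_{<j}x$ as far as this is possible with gain at most $2K$. The differences of consecutive prediction errors define an equivalent inner product on $X$. In this inner product we orthogonalize the dyadic bands of singular vectors and take the principal components of each band. Neither redundancy nor supervised training of the filter is needed.

**Corollary 4.** *Let Assumption 1 hold and let $C$ be injective. Let $r_{\rm conv}$ be the supremum of all $r$ such that some convergent linear regularization satisfies $\mathcal E(R_\delta,\delta)\lesssim\delta^r$. Let $r_{\rm frame}$ be the same supremum over the methods $(R^F_\delta)$ of all diagonal frame decompositions. Then*
$$r_{\rm frame}=r_{\rm conv}=\sup_{K\ge1}\ \liminf_{\delta\to0}\frac{\log\Omega_K(\delta)}{\log\delta}.$$

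*Proof.* Lemma 1 gives $r_{\rm frame}\le r_{\rm conv}$. By (2) and Lemma 2, $r_{\rm conv}$ is at most the third quantity. By Theorem 3, that quantity is at most $r_{\rm frame}$. ∎

### 3.3 Frame bounds versus rates

The loss in Theorem 3 belongs to the architecture. It persists for redundant frames and arbitrary filters, including those obtained by supervised learning.

**Theorem 5.** *Let $\sigma_n=1/n$ and $\alpha\in(0,1)$. There is a centered Gaussian distribution $P_x$ with injective covariance that satisfies Assumption 1 and has the following properties.*

1. *Some convergent linear regularization satisfies $\mathcal E(R_\delta,\delta)\lesssim\delta$.*
2. *Let $\eta\in(0,1)$. If a diagonal frame decomposition admits filters $g^\delta$ with $\mathcal E_0(R[g^\delta],\delta)\lesssim\delta^{1-\eta}$, then the bounds of $\varphi$ satisfy*
$$b/a\ge c_\alpha\,\eta^{-2\alpha},$$
*where $c_\alpha>0$ depends only on $\alpha$.*

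*In particular, no diagonal frame decomposition attains the rate $\delta$.*

*Proof.* See Appendix C. ∎

Since $\alpha$ can be arbitrarily close to one, the power $\eta^{-2}$ in Theorem 3 cannot be replaced by a smaller one. We do not know whether the logarithmic factor is needed. Like [4], Theorem 5 concerns reconstruction with the canonical dual frame.

**Remark 1.** Assumption 1 cannot be dropped either. At the end of Appendix C we give a distribution for which a convergent linear regularization has rate $\delta$, while no diagonal frame decomposition has any algebraic rate.

## 4 Adversarial training and nonlinear networks

In [4], adversarial training is studied for spectral filters. Carried out in the frame of Theorem 3, it competes with adversarial training over all linear maps that satisfy (2).

**Theorem 6.** *The decomposition constructed for Theorem 3 also satisfies, for all $\delta\in(0,1]$,*
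$$\inf_g\mathcal E^{\rm adv}(R[g],\delta)\le c_\eta\,\delta^{-\eta}\inf_{\|RA\|\le K}\mathcal E^{\rm adv}(R,\delta).$$

By (1), Theorem 5 shows that this is sharp in the same sense as before.

For Gaussian data the comparison extends beyond linear maps. We identify a measurement with its sequence of coefficients with respect to $(v_n)$.

**Corollary 7.** *In the setting of Theorem 3, let $P_x$ and the white noise be centered Gaussian. Let $\Phi:\mathbb R^{\mathbb N}\to X$ be measurable with $\|\Phi(y+Ah)-\Phi(y)\|\le K\|h\|$ for all $y$ and all $h\in X$. Then*
$$\mathcal E(R^F_\delta,\delta)\le8c_\eta\,\delta^{-\eta}\,\mathbb E\|\Phi(y^\delta)-x\|^2 .$$

Both statements are proved in Appendix B.

**Remark 2.** The condition on $\Phi$ limits its sensitivity to changes of the unknown. Its Lipschitz constant with respect to the measurement may be arbitrarily large. For example, any $K$-Lipschitz network applied after a truncated singular value decomposition is admissible.

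## 5 Comparison of architectures

### 5.1 Do tight frames suffice?

Tight frames are convenient because their duals need not be computed. With linear filters, however, they cannot recover components whose singular values lie below the noise level.

**Lemma 8.** *If $\varphi$ is tight, every filter satisfies*
$$\mathcal E_0(R[g],\delta)\ge\frac12\sum_{\sigma_n\le\delta}\mathbb E\langle x,u_n\rangle^2 .$$

*Proof.* Let $R=R[g]$, and let $Q$ be the projection onto the closed span of the $u_n$ with $\sigma_n\le\delta$. Since $S$ is a multiple of the identity, Lemma 1 gives $RA=A^*R^*$. Hence
$$\|QG\|_2\le\|(I-RA)G\|_2+\|QA^*R^*G\|_2\le\|(I-RA)G\|_2+\delta\|R\|,$$
and the claim follows by squaring. ∎

As an example let $\sigma_n=1/n$ and $z=\sum_nu_n/n$. In a sine basis this models numerical differentiation, with $z$ a sawtooth function. Up to normalization let
$$x=\xi_0z+\sum_{n\ge1}n^{-5}\xi_nu_n$$
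with independent standard normal $\xi_n$. The data are then smooth apart from a jump of random height at a fixed position. We have $\mathbb E\langle x,u_n\rangle^2\asymp n^{-2}$, so the spectral filter has error of order $\delta^{1/2}$. By Lemma 8, no tight frame does better than order $\delta$.

Now put $z'=\sum_{N<n\le2N}u_n/n$ and $z''=\sum_{n>2N}u_n/n$, and define
$$T_Nx=\sum_{n\le2N}\langle x,u_n\rangle u_n+\frac{\langle x,z'\rangle}{\|z'\|^2}\,z''.$$
Then $T_Nz=z$. Since $\|z''\|^2\le2\|z'\|^2$, we have $\|T_N\|\le\sqrt3$ and $\|(I-T_N)x\|^2\le3\sum_{n>N}\langle x,u_n\rangle^2$. The finite-rank operator $T_NA^{-1}$ thus has error at most a constant times $N^{-9}+\delta^2N^3$. For $N\asymp\delta^{-1/6}$ this is of order $\delta^{3/2}$. By Theorem 3, a non-tight frame attains $\delta^{3/2-\eta}$, which is almost the rate for the same data without the jump.

### 5.2 Does convergence cost accuracy?

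One might hope to remove the constraint $\|RA\|\le K$ from Theorem 3. This fails for a reason that affects every convergent linear method.

**Theorem 9.** *Let $\sigma_n=1/n$ and let $q\ge2$ be an integer. There is a centered Gaussian distribution satisfying Assumption 1 such that*
$$\inf_R\mathcal E(R,\delta)\lesssim\delta^{2q/(q+1)}\log^2(2/\delta),$$
*while every family satisfying (2) has $\mathcal E(R_\delta,\delta)\gtrsim\delta^{2/(q+1)}$ for small $\delta$.*

*Proof.* The vectors $z_k=k^{-1}u_{2^k}+u_{2^{q^2k}+1}$, $k\ge1$, are orthogonal. Up to normalization let $x=\sum_k2^{-qk}\xi_kz_k$ with independent standard normal $\xi_k$. Assumption 1 holds because $\sum_k\min\{4^{-qk},4^{q^2k}\delta^2\}\lesssim\delta^{2/(q+1)}$.

The operator $R=\sum_{k\le N}k2^k\langle\cdot,v_{2^k}\rangle z_k$ has error at most a constant times $4^{-qN}+\delta^2N^24^N$. Choosing $2^N\asymp\delta^{-1/(q+1)}$ gives the upper bound.

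Each $z_k$ is an eigenvector of $C$, and for $k\ge2K$ the projection onto it is $(K,q^2k)$-hidden. Thus $\Omega_K(\delta)\gtrsim\min\{4^{-qk},4^{q^2k}\delta^2\}$ for such $k$. We choose $2^{-q(q+1)k}\asymp\delta$ and apply Lemma 2. ∎

For large $q$, unconstrained supervised learning has almost the rate $\delta^2$ of a well-posed problem, whereas convergent linear methods have an exponent close to zero. In this example the optimal linear estimator is therefore not a convergent regularization. By Lemma 1, no method $(R^F_\delta)$ comes close to its rate.

## Appendix A

We prove Theorem 3. The letter $c$ denotes constants depending only on $K,\rho,s$, and $c_\eta$ may also depend on $\eta$. We fix
$$\tau=\frac{s\eta}7,\qquad m=\Big\lceil\frac1{s\tau}\Big\rceil,\qquad L=\Big\lceil\frac{m+1}s\Big\rceil .$$

The function $\theta(H,t)$ is nondecreasing in $t$, and $\theta(H,\lambda t)\le\lambda\theta(H,t)$ for $\lambda\ge1$. By the Eckart–Young theorem,
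$$\theta(H,t)=\min_P\big\{\|H(I-P)\|_2^2+t\operatorname{rank}P\big\}, \tag{5}$$
where $P$ ranges over orthogonal projections of finite rank.

**Lemma 10.** *Let $\lambda\ge1$, and suppose that $\|H\xi\|^2\le\lambda\sum_l\|H_l\xi\|^2$ for all $\xi\in X$. Then $\theta(H,t)\le\lambda\sum_l\theta(H_l,t)$.*

*Proof.* Let $P_l$ be optimal for $H_l$ in (5). If the right-hand side of the claim is finite, only finitely many $P_l$ are nonzero. Insert the projection onto the sum of their ranges into (5) for $H$. ∎

For $t\ge0$ let $E(t)$ be the spectral projection of $G$ for the eigenvalues $\ge2^{-t}$. It has finite rank, and every bounded $B$ satisfies
$$\|BE(t)\|\le2^t\|BG\|. \tag{6}$$
Assumption 1 yields
$$\|Q_{\ge j}G\|_2\le\rho2^{-sj},\qquad\|G(I-E(t))\|_2\le\rho2^{-st}. \tag{7}$$
For the first bound take $\delta=2^{-j}$ and note that $\|Gu_n\|^2=\mathbb E\langle x,u_n\rangle^2\le1$. For the second, use (5) with the projection onto those $u_n$ that satisfy $\|Gu_n\|>2^{-t}$. This gives
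$$\|G(I-E(t))\|_2^2\le\theta(G,4^{-t})\le\sum_n\min\{\|Gu_n\|^2,4^{-t}\}\le\rho^24^{-st}.$$

**The predictors.** For $j\ge1$ we diagonalize the quadratic form
$$\xi\mapsto4K^2\|Q_{<j}G\xi\|^2-\|G\xi\|^2$$
on the finite-dimensional space $\mathcal R(E(mj))$. This gives orthogonal projections with $P_j+P_j'=E(mj)$, such that the form is nonpositive on $\mathcal R(P_j)$ and nonnegative on $\mathcal R(P_j')$. Thus $P_j$ is $(K,j)$-hidden. The space $V_j=\mathcal R(GP_j')$ is contained in $\mathcal R(E(mj))$, and
$$\|v\|\le2K\|Q_{<j}v\|\qquad\text{for }v\in V_j. \tag{8}$$

Let $U_jx$ be the unique $v\in V_j$ that minimizes $\|Q_{<j}(x-v)\|$. Then $Q_{<j}U_j$ is the orthogonal projection onto $Q_{<j}V_j$. Hence $U_j=U_jQ_{<j}$ has norm at most $2K$, is the identity on $V_j$, and has kernel $(Q_{<j}V_j)^\perp$. We define the predictor and its error by
$$B_j=Q_{\ge j}U_j,\qquad N_j=Q_{\ge j}-B_j,$$
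and set $B_0=0$ and $N_0=I$. For $j\ge1$ the operator $N_j$ vanishes on $V_j$ and has norm at most $3K$. Therefore
$$\|N_jG\xi\|^2\le18K^2\big(\|GP_j\xi\|^2+\|G(I-E(mj))\xi\|^2\big). \tag{9}$$
By (7) and $sm\tau\ge1$, we also have
$$\|G(I-E(mj))\|_2^2\le\rho^2\delta^2\qquad\text{if }2^j\ge\delta^{-\tau}. \tag{10}$$

**Lemma 11.** *For all $j\ge0$,*
$$\|N_jG\|_2\le c\,2^{-sj}\qquad\text{and}\qquad\theta(N_jG,4^j\delta^2)\le c\,\delta^{-2\tau}\Omega_K(\delta).$$

*Proof.* The case $j=0$ follows from $\|G\|_2=1$ and (4). Let $j\ge1$. Every $z\in\mathcal R(GP_j)$ satisfies $\|z\|\le2\|Q_{\ge j}z\|$, so $\|GP_j\|_2\le2\rho2^{-sj}$. The first claim follows from (7) and (9).

For the second claim we apply Lemma 10 to (9). By definition, $\theta(GP_j,4^j\delta^2)\le\Omega_K(\delta)$. The remaining term $\theta(G(I-E(mj)),4^j\delta^2)$ is at most $\delta^{-2\tau}\theta(G,\delta^2)$ if $2^j\le\delta^{-\tau}$, and at most $\rho^2\delta^2$ otherwise, by (10). In both cases (4) completes the proof. ∎

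The next lemma prevents the predictors from accumulating. It shows that $B_j$ essentially uses only one window of the spectrum of $G$ and one window of the singular values of $A$.

**Lemma 12.** *For $j\ge1$ we have $\|Q_{\ge Lj}B_j\|\le2K\rho2^{-j}$, and for all $x\in X$*
$$\|B_jx\|\le4K^2\big(\|(E(mj)-E(sj/2))x\|+\|Q_{[j,Lj)}x\|\big)+c\,2^{-sj/2}\|x\|.$$

*Proof.* By (6), (7) and $sL\ge m+1$,
$$\|Q_{\ge Lj}v\|\le\rho2^{-j}\|v\|\qquad\text{for }v\in V_j, \tag{11}$$
which proves the first claim. Let $E'=E(sj/2)$. From (6), (7) and Lemma 11 we get $\|Q_{\ge j}E'\|+\|B_jE'\|\le c2^{-sj/2}$.

Let $\|w\|=1$. The vector $B_j^*w$ is orthogonal to the kernel of $U_j$, so $B_j^*w=Q_{<j}v$ for some $v\in V_j$. By (8), $\|v\|\le4K^2$. Since $v=B_j^*w+Q_{\ge j}v$, it follows that $\|E'v\|\le c2^{-sj/2}$. Using $v=E(mj)v$ we write
$$B_j^*w=(E(mj)-E')v-Q_{[j,Lj)}v+\big(E'v-Q_{\ge Lj}v\big).$$
By (11) the last bracket has norm at most $c2^{-sj/2}$. We take the inner product with $x$ and then the supremum over $w$. ∎

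**The inner product.** Let $j_0=0$, let $j_1$ be the smallest integer with $2^{j_1}\ge16K\rho$, and let $j_{k+1}=\lceil(1+\tau)j_k\rceil$ for $k\ge1$. Then
$$j_{k+1}\le(1+\tau)j_k+j_1\qquad\text{for all }k\ge0. \tag{12}$$
For $t>0$, the number of $j_k$ in the interval $[t,2Lt]$ is at most
$$M=1+\frac{\log(2L)}{\log(1+\tau)}\le c\,\eta^{-1}\log(1/\eta).$$
For $k\ge0$ we define
$$D_k=N_{j_k}-N_{j_{k+1}}=Q_{[j_k,j_{k+1})}-B_{j_k}+B_{j_{k+1}},$$
and note that $D_k=Q_{\ge j_k}D_kQ_{<j_{k+1}}$.

**Lemma 13.** *For all $x\in X$,*
$$\frac{\|x\|^2}{4(M+1)}\le\sum_{k\ge0}\|D_kx\|^2\le cM\|x\|^2 .$$

*Proof.* An eigenvalue $2^{-t}$ of $G$ contributes to $E(mj_k)-E(sj_k/2)$ only if $t/m\le j_k<2t/s$. This happens for at most $M$ indices $k$. Likewise, each integer lies in at most $M$ of the intervals $[j_k,Lj_k)$. Squaring and summing the estimate of Lemma 12 gives $\sum_k\|B_{j_k}x\|^2\le cM\|x\|^2$, and hence the upper bound.

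In particular $N_{j_k}x\to0$, so that $x=\sum_kD_kx$. By Lemma 12,
$$\sum_{k\ge0}\|Q_{\ge Lj_{k+1}}D_k\|\le2\sum_{k\ge1}2K\rho2^{-j_k}\le8K\rho2^{-j_1}\le\tfrac12 .$$
Each integer $i\ge0$ lies in at most $M+1$ of the intervals $[j_k,Lj_{k+1})$, because this requires $i/L<j_k\le i$ or $j_k\le i/L<j_{k+1}$. Applying the Cauchy–Schwarz inequality in each dyadic band, we obtain
$$\tfrac12\|x\|\le\Big\|\sum_kQ_{[j_k,Lj_{k+1})}D_kx\Big\|\le\sqrt{M+1}\,\Big(\sum_k\|D_kx\|^2\Big)^{1/2}.\qquad∎$$

We thus have an equivalent inner product
$$\langle x,x'\rangle_*=\sum_k\langle D_kx,D_kx'\rangle=\langle Sx,x'\rangle,\qquad aI\le S\le bI,$$
with $a=1/(4(M+1))$ and $b=cM\ge1$.

**The frames.** Let $X_j=\mathcal R(Q_{\ge j})$, and let $W_j$ be the $*$-orthogonal complement of $X_{j+1}$ in $X_j$. The spaces $W_j$ are finite-dimensional. Since $\bigcap_jX_j=\{0\}$, their $*$-orthogonal sum is $X$.

In each $W_j$ we choose a $*$-orthonormal basis $(\bar\varphi_{j,i})_i$ that diagonalizes the form $w\mapsto\mathbb E\langle x,w\rangle_*^2$. We put
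$$\varphi_{j,i}=S\bar\varphi_{j,i},\qquad\kappa_{j,i}=2^{-j}.$$
The vector $\varphi_{j,i}$ is orthogonal to $X_{j+1}$ in the original inner product, so it is a finite combination of singular vectors. Hence there is a unique $\psi_{j,i}\in Y$ with $A^*\psi_{j,i}=\kappa_{j,i}\varphi_{j,i}$. We write $F_jx=(\langle x,\varphi_{j,i}\rangle)_i$.

**Lemma 14.** *The systems $\varphi$ and $\psi$ are Riesz bases with frame bounds $a,b$ and $a,4b$, respectively, and $\bar\varphi$ is the canonical dual of $\varphi$. For all $k\ge0$ and $x\in X$,*
$$\sum_{j\ge j_k}\|F_jx\|^2\le4\sum_{l\ge k}\|N_{j_l}x\|^2. \tag{13}$$

*Proof.* We have $\langle x,\varphi_{j,i}\rangle=\langle x,\bar\varphi_{j,i}\rangle_*$, and hence $\sum_j\|F_jx\|^2=\langle Sx,x\rangle$. So $\varphi$ is a frame with frame operator $S$ and canonical dual $\bar\varphi$. Next,
$$\sum_{j,i}\langle Ax,\psi_{j,i}\rangle^2=\sum_j4^{-j}\|F_jx\|^2=\frac34\sum_j4^{-j}\operatorname{dist}_*(x,X_{j+1})^2 .$$
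This lies between $a$ and $b$ times the same expression in the original norm, which is
$$\frac34\sum_j4^{-j}\operatorname{dist}(x,X_{j+1})^2=\sum_j4^{-j}\|Q_{[j,j+1)}x\|^2\in\big[\|Ax\|^2,\,4\|Ax\|^2\big].$$
The frame inequalities for $\psi$ therefore hold on the dense subspace $\mathcal R(A)$, and so on $Y$. The frames have the biorthogonal sequences $(\bar\varphi_{j,i})$ and $(2^jA\bar\varphi_{j,i})$, so they are Riesz bases.

The left-hand side of (13) is the supremum of $\langle x,w\rangle_*^2$ over $w\in X_{j_k}$ with $\|w\|_*=1$. Such $w$ satisfy $D_lw=0$ for $l<k$. The supremum is thus at most $\sum_{l\ge k}\|D_lx\|^2$, and (13) follows from $D_l=N_{j_l}-N_{j_{l+1}}$. ∎

*Proof of Theorem 3.* The ratio $4b/a$ is at most $cM^2$, which is the claim on the frame bounds. By the choice of the bases, the numbers $\Pi_{j,i}$ are the squared singular values of $F_jG$. Moreover $\Delta_{j,i}\le4b\delta^2$. We insert this into (3) and apply Lemma 10 and (13) to each $j\in[j_k,j_{k+1})$. The term with $N_{j_l}$ then occurs only for $j<j_{l+1}$, so
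$$\mathcal E(R^F_\delta,\delta)\le\frac{4b}a\sum_{j\ge0}\theta(F_jG,4^j\delta^2)\le\frac{16b}a\sum_{l\ge0}j_{l+1}\,\theta(N_{j_l}G,4^{j_{l+1}}\delta^2).$$

Let $J=(2/s)\log_2(1/\delta)$. If $j_l\le J$, then (12) gives $j_{l+1}\le c(1+J)$ and $4^{j_{l+1}-j_l}\le c\,\delta^{-4\tau/s}$. There are at most $1+J$ such indices. By Lemma 11 they contribute at most
$$c_\eta(1+J)^2\delta^{-4\tau/s-2\tau}\,\Omega_K(\delta)\le c_\eta\,\delta^{-7\tau/s}\,\Omega_K(\delta)=c_\eta\,\delta^{-\eta}\,\Omega_K(\delta).$$
By Lemma 11 and (4), the remaining indices contribute at most
$$c_\eta\sum_{j>J}(j+1)4^{-sj}\le c_\eta2^{-sJ}=c_\eta\delta^2\le c_\eta\Omega_K(\delta).$$
This proves the first inequality of the theorem. The second is Lemma 2. ∎

## Appendix B

*Proof of Theorem 6.* We keep the notation of Appendix A. By (1) it suffices to work with $\mathcal E_0$. Let $\|RA\|\le K$ and $e=\mathcal E_0(R,\delta)$. The filter $g=0$ has error one, so we may assume $e\le1$, and then $\|R\|\le1/\delta$. From $1=\|G\|_2\le\|(I-RA)G\|_2+\|R\|$ we also get $\delta^2\le2e$.

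Put $\Lambda=\max\{4\|R\|,\delta^{-\tau}\}$, so that $1\le\Lambda\le4/\delta$. Let $k\ge1$ be minimal with $2^{j_k}\ge\Lambda$. By (12), $2^{j_k}\le c\Lambda^{1+\tau}\le c\,\delta^{-\tau}\Lambda$. We choose $g_{j,i}=2^j$ for $j<j_k$ and $g_{j,i}=0$ otherwise. Then
$$\delta^2\|R[g]\|^2\le\frac{4b}a\,4^{j_k}\delta^2\le c_\eta\,\delta^{-4\tau}e .$$

For $j\ge j_k$, Lemma 2 gives $\|GP_j\|_2^2\le16e$. With (9) and (10) this yields $\|N_jG\|_2^2\le ce$. By (13) and Lemma 11,
$$\|(I-R[g]A)G\|_2^2\le\frac1a\sum_{j\ge j_k}\|F_jG\|_2^2\le c_\eta\sum_{l\ge k}\min\{e,4^{-sj_l}\}\le c_\eta\,e\log(2/\delta),$$
where the last step uses $\delta^2/2\le e\le1$. Since $4\tau\le\eta$, the claim follows. ∎

*Proof of Corollary 7.* We use the standard linearization by projection onto the first Gaussian chaos. We may assume $\mathbb E\|\Phi(y)\|^2<\infty$, where $y=y^\delta$. For $w\in Y$ the series $y(w)=\sum_ny_n\langle w,v_n\rangle$ converges in mean square to a centered Gaussian variable. Its variance is $\langle\Sigma w,w\rangle$, where $\Sigma=ACA^*+\delta^2I$ is boundedly invertible. Define
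$$Rw=\mathbb E\big[\Phi(y)\,y(\Sigma^{-1}w)\big].$$
By Bessel's inequality $R\Sigma^{1/2}$ is Hilbert–Schmidt, and hence so is $R$.

The residual $\Phi(y)-Ry$ is orthogonal to every $y(w)$, because both terms have covariance $R\Sigma w$ with it. Every linear functional of $(x,\varepsilon)$ is the sum of some $y(w)$ and a centered variable independent of $y$. The residual is therefore orthogonal to $Ry-x$, which gives $\mathcal E(R,\delta)\le\mathbb E\|\Phi(y)-x\|^2$.

The Cameron–Martin formula (cf. [17, Section 2.4]) states that
$$\mathbb E\,\Phi(y+tw)=\mathbb E\Big[\Phi(y)\exp\Big(t\,y(\Sigma^{-1}w)-\tfrac{t^2}2\langle\Sigma^{-1}w,w\rangle\Big)\Big].$$
The exponential is differentiable in $t$ in mean square, so the derivative at $t=0$ is $Rw$. For $w=Ah$ the left-hand side is Lipschitz in $t$ with constant $K\|h\|$. Thus $\|RA\|\le K$, and Theorem 3 applies. ∎

## Appendix C

We prove Theorem 5. Here $c$ depends only on $\alpha$. We use the classical fact that, for $|\gamma|<1$, the Fourier partial sum operators are uniformly bounded on $L^2((-\pi,\pi),|t|^\gamma dt)$ (cf. [14, 18]). The following construction is the one of [15].

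**Lemma 15.** *For every even $d\ge2$ there are linearly independent vectors $w_1,\dots,w_d$ in a Hilbert space such that $\|w_i\|\le c$, all partial sum projections on their span have norm at most $c$, and*
$$d^{2\alpha}\Big\|\sum_i(-1)^iw_i\Big\|^2\le c\,\Big\|\sum_iw_i\Big\|^2 .$$

*Proof.* In $L^2(|t|^{-\alpha}dt)\oplus L^2(|t|^\alpha dt)$ over $(-\pi,\pi)$, let
$$w_{2k-1}=(\cos kt,\cos kt),\qquad w_{2k}=(\cos kt,-\cos kt),\qquad1\le k\le d/2 .$$
Partial sums of even length are Fourier partial sums in both components. Those of odd length contain one further term. Its coefficient is uniformly bounded because both weighted spaces embed into $L^1$.

Let $h(t)=\sum_{k=1}^{d/2}\cos kt$. Then $\sum_iw_i=(2h,0)$ and $\sum_i(-1)^iw_i=(0,-2h)$. We have $h(t)\ge d/4$ for $|t|\le2/d$, and $|h(t)|\le\min\{d,\pi/|t|\}$ for all $t$. So the first vector has squared norm at least $d^{1+\alpha}/c$, and the second at most $c\,d^{1-\alpha}$. ∎

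*Proof of Theorem 5.* We choose pairs $(d,\ell)$ of positive integers such that the intervals $(d\ell,2d\ell]$ are disjoint, $d$ is always even, and every even $d\ge2$ occurs with infinitely many $\ell$. To each pair belongs the group of levels $p_i=(d+i)\ell$, $i=1,\dots,d$.

Write $f_p=u_{2^p}$. Gram–Schmidt orthogonalization in the order $w_d,\dots,w_1$ gives an isometric copy $z_{p_1},\dots,z_{p_d}$ of the system in Lemma 15 such that
$$\operatorname{span}\{z_{p_i},\dots,z_{p_d}\}=\operatorname{span}\{f_{p_i},\dots,f_{p_d}\}\qquad\text{for all }i. \tag{14}$$
In particular $\|Az_p\|\le c2^{-p}$. Let $\mathcal P$ be the set of all levels, and let $\mathcal O=\mathbb N\setminus\{2^p\mid p\in\mathcal P\}$. With independent standard normal coefficients we define, up to normalization,
$$x=\sum_{p\in\mathcal P}2^{-p}\xi_pz_p+\sum_{n\in\mathcal O}2^{-n}\xi_n'u_n .$$
Its covariance is block diagonal with invertible finite blocks, and hence injective.

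The vector $z_p$ involves only those $f_q$ with $p\le q\le2p$. Thus $\mathbb E\langle x,f_q\rangle^2\le c2^{-q}$ for $q\in\mathcal P$. Summing the inequality $\min\{\Pi,\delta^2n^2\}\le\Pi^{3/4}(\delta n)^{1/2}$ with $\Pi=\mathbb E\langle x,u_n\rangle^2$ shows that Assumption 1 holds with $s=1/4$.

For the first claim, let $T_N$ fix all $z_p$ with $p\le N$ and all $u_n$ with $n\in\mathcal O$, $n\le N$. Let it annihilate the other $z_p$ and the other $u_n$, $n\in\mathcal O$. This operator is block diagonal, so $\|T_N\|\le c$ by Lemma 15, and $T_N\to I$ pointwise. By (14), $T_Nf_p=0$ for $p\in\mathcal P$ with $p>N$. Therefore
$$\|T_NA^{-1}\|_2^2\le c\Big(\sum_{p\le N}4^p+\sum_{n\le N}n^2\Big)\le c\,4^N,\qquad\|(I-T_N)G\|_2^2\le c\,4^{-N}.$$
With $4^N\asymp1/\delta$, the operators $R_\delta=T_NA^{-1}$ form a convergent regularization with error $\lesssim\delta$.

For the second claim, let $S$ be the frame operator of $\varphi$, and fix an even $d<1/(4\eta)$. Consider two levels $p<p'$ of a group $(d,\ell)$. We take $\delta=2^{-2p-\ell}\ge2^{-4d\ell}$ and $T=R[g^\delta]A$. The assumed bound on $\mathcal E_0$ gives, with constants $c'$ independent of $\ell$,
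$$\|(I-T)z_p\|\le c'\,2^p\delta^{(1-\eta)/2},\qquad\|Tz_{p'}\|\le\|R[g^\delta]\|\,\|Az_{p'}\|\le c'\,\delta^{-(1+\eta)/2}\,2^{-p-\ell}.$$
Both right-hand sides equal $c'2^{-\ell/2}\delta^{-\eta/2}\le c'2^{-\ell(1/2-2d\eta)}$, which tends to zero as $\ell\to\infty$. Since $ST$ is self-adjoint by Lemma 1,
$$\langle Sz_p,z_{p'}\rangle=\langle S(I-T)z_p,z_{p'}\rangle+\langle z_p,STz_{p'}\rangle\longrightarrow0 .$$

Let $z^\pm=\sum_i(\pm1)^iz_{p_i}$. It follows that $\langle Sz^+,z^+\rangle-\langle Sz^-,z^-\rangle\to0$. The norms of $z^\pm$ do not depend on $\ell$, so $a\|z^+\|^2\le b\|z^-\|^2$. Lemma 15 now gives $b/a\ge d^{2\alpha}/c$. If $\eta<1/8$, the largest admissible $d$ satisfies $d\ge1/(8\eta)$, and the claim follows. For $\eta\ge1/8$ it follows from $b/a\ge1$. ∎

*Proof of Remark 1.* We repeat the construction with disjoint groups of levels $p_i=\ell^i$, $\ell\ge2$. The proof of the first claim is unchanged. Suppose that $\mathcal E_0(R[g^\delta],\delta)\lesssim\delta^r$ for some decomposition and some $r>0$. For $p<p'$ in one group we take $\delta=2^{-4p/r}$ and obtain
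$$\|(I-T)z_p\|\le c'2^{-p},\qquad\|Tz_{p'}\|\le c'2^{(4/r-\ell)p}.$$
Both tend to zero as $\ell\to\infty$, for every fixed $d$. As before, $b/a\ge d^{2\alpha}/c$ now holds for all even $d$, which is impossible. ∎
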